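# The Limits of Q-Table Aggregation in Federated Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated Q-learning, $M$ agents send Q-tables to a server, which averages them. Averaging cannot remove overestimation bias, and for this reason infrequent communication yields no speedup. We ask whether a server that processes the same tables differently can do better. We first show that overestimation destroys information. With logarithmically many actions, two Markov decision processes with well-separated optimal Q-functions can produce identical iterates at every agent and every step. This determines, up to logarithmic factors, the best error attainable by any function of the iterates. We then consider agents that solve their local problems exactly and upload once. For $S$ states, $A$ actions and large local samples, the optimal merging rule has worst-case speedup $M^{2/(d+O(1))}$, where $d=S(1-1/A)$. The same rule has nearly linear speedup on every fixed instance.

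**Keywords:** federated Q-learning, overestimation, aggregation, minimax rates

## 1 Introduction

Federated reinforcement learning lets several agents solve a common task without pooling their data. In the standard scheme, each agent runs Q-learning and a server periodically replaces the agents' tables by their mean. The aim is a linear speedup: $M$ agents with $N$ samples each should match one agent with $MN$ samples.

Salgia and Chi (2024) identified an obstacle. The maximum in the Q-learning update inflates every local table, and the mean inherits this bias. For two standard families of step sizes, they proved that any speedup requires about $1/(1-\gamma)$ rounds of averaging, where $\gamma$ is the discount factor.

Their theorem concerns one statistic, the mean. The server receives $M$ tables, however, and their spread measures the very noise that causes the bias. One might hope to estimate the bias and subtract it, with no change to the agents and no extra communication. This raises two questions.

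- *Reversibility of overestimation:* Can any function of the agents' iterates improve on their final average?
- *Optimal merging:* What is the largest speedup obtainable from independently trained, statistically efficient Q-tables?

### 1.1 Main results

Write $H=1/(1-\gamma)$, and let $N$ be the number of samples per agent and state-action pair.

- **Overestimation is irreversible.** Suppose that $A\gtrsim\log(MN)$ and the agents average $R$ times. Over all step sizes, batch sizes, schedules and estimators that see every iterate, the optimal error is $\tilde\Theta\big((\gamma^R+M^{-1/2})H^2/\sqrt N\big)$. In particular, no post-processing makes even single-agent Q-learning minimax optimal.

- **Merging has effective dimension $d=S(1-1/A)$.** Suppose that each agent uploads the optimal Q-function of its empirical model. As $N\to\infty$, the optimal error is $N^{-1/2}M^{-1/(d+O(1))}$, where the $O(1)$ term is bounded by a universal constant. One upload therefore gives an unbounded speedup, but at a nonparametric rate.

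| Reference | Agents | Server output | Error |
|---|---|---|---|
| Li et al. (2024) | one Q-learner | last iterate | $H^2/\sqrt N$ |
| Salgia and Chi (2024) | Q-learning, $R\lesssim H$ | final average | $\gtrsim C_\gamma/\sqrt N$ |
| Theorem 1, Proposition 1 | Q-learning, any $R$ | any function of all iterates | $(\gamma^R+M^{-1/2})H^2/\sqrt N$ |
| Theorems 2 and 3 | exact local solutions | any function of the $M$ tables | $N^{-1/2}M^{-1/(d+O(1))}$ |

*Table 1: Worst-case errors, omitting logarithms. The third row assumes $A\gtrsim\log(MN)$. The last row is for $N\to\infty$ and omits factors depending on $S,A,\gamma$.*

### 1.2 Related work

**Single-agent Q-learning.** The minimax error is $\tilde\Theta(\sqrt{H^3/N})$. It is attained by the empirical model (Azar et al., 2013) and by variance reduction (Wainwright, 2019). Li et al. (2024) showed that the Q-learning iterate is worse by a factor $\sqrt H$. Their state with tied actions is a building block of our first construction.

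**Federated Q-learning.** Woo et al. (2023) proved linear speedup under frequent averaging, while one round suffices for policy evaluation (Liu and Olshevsky, 2023). Maity and Mitra (2026) aggregate by a median of means for robustness. The converse of Salgia and Chi, also presented by Chen et al. (2026), bounds the error of the averaged iterate. We know of no earlier converse for arbitrary functions of the iterates.

**Bias correction.** Double Q-learning (van Hasselt, 2010) and variance reduction change the update itself, so Theorem 1 does not apply to them. Richardson–Romberg extrapolation leaves the update alone and cancels the leading bias on a fixed instance, even with ties (Zhang et al., 2024; Zhang and Xie, 2026). Our results limit all such post-processing in the worst case.

**Information loss and merging.** Sun et al. (2019) proved lower bounds using states that a restricted class of value functions cannot distinguish. We use the same principle, but our tables are unrestricted and the algorithm's own bias makes the states indistinguishable. Cheikhi and Russo (2024) study a different loss, that of prior structure. Merging local estimators in smooth models was studied by Zhang et al. (2013) and Liu and Ihler (2014). Our upper bound draws on minimum-distance estimation (Yatracos, 1985), piecewise Gaussian limits of random linear programs (Klatt et al., 2022), and polynomial extrapolation of truncated Gaussians (Daskalakis et al., 2018).

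## 2 Background and Problem Formulation

### 2.1 Markov decision processes

A Markov decision process (MDP) $\mathcal M$ has $S$ states, $A\ge2$ actions, deterministic rewards $r\in[0,1]^{D}$ with $D=SA$, and a transition matrix $P\in\mathbb R^{D\times S}$. We assume $\gamma\in[1/2,1)$.

For a table $Q$, let $V(s)=\max_aQ(s,a)$ and $\mathcal TQ=r+\gamma PV$. The optimal Q-function $Q^\star$ is the fixed point of $\mathcal T$. For a deterministic policy $\pi$, let $(P^\pi Q)(s,a)=\sum_{s'}P(s'|s,a)Q(s',\pi(s'))$. An unmarked norm is the $\ell_\infty$ norm.

### 2.2 Agent protocols

Each of the $M$ agents has $N$ samples from every row of $P$. All samples are independent.

**Intermittent communication.** This is Algorithm 1 of Salgia and Chi with exact averaging. Fix step sizes $\eta_1,\dots,\eta_T\in(0,1]$, a batch size $B$ with $BT\le N$, and a set $\mathcal C$ of at most $R$ times. Starting from $Q_0^m=0$, agent $m$ computes
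$$Q^m_{t-1/2}=(1-\eta_t)Q^m_{t-1}+\eta_t\widehat{\mathcal T}^m_tQ^m_{t-1},$$
where $\widehat{\mathcal T}^m_t$ is the empirical Bellman operator of a fresh batch. If $t\in\mathcal C$, then $Q_t^m$ is the mean of these tables over agents. Otherwise $Q_t^m=Q^m_{t-1/2}$. The *transcript* consists of all tables $Q^m_{t-1/2}$ and $Q_t^m$, whether transmitted or not.

**One-shot merging.** Agent $m$ forms the empirical transition matrix of all its samples. It uploads the optimal Q-function $\widehat Q^m$ of the resulting MDP.

### 2.3 Performance measures

Define
$$\mathsf{ER}_{\rm iter}(N,M,R)=\inf_{\mathscr A,\phi}\sup_{\mathcal M}\mathbb E\|\phi(\text{transcript})-Q^\star\|,$$
$$\mathsf{ER}_{\rm merge}(N,M)=\inf_\phi\sup_{\mathcal M}\mathbb E\|\phi(\widehat Q^1,\dots,\widehat Q^M)-Q^\star\|.$$
Here $\mathscr A$ ranges over intermittent-communication algorithms and $\phi$ over all estimators, possibly randomized. An error of order $1/\sqrt{kN}$ corresponds to a *speedup* of $k$. Our lower bounds hold even if the server knows $r$.

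## 3 Information Lower Bounds

We begin with the first question.

**Theorem 1.** *There are universal constants $c,C>0$ with the following property. Let $S\ge6$ and*
$$\Psi=\frac{\gamma^R}{1+R/H}\min\Big\{H,\frac{H^2}{\sqrt N}\Big\}+\min\Big\{H,\frac{H^2}{\sqrt{MN}}\Big\}.$$
*There are two MDPs with the same rewards and $\|Q_+^\star-Q_-^\star\|\ge c\Psi$ such that, for every intermittent-communication algorithm with budgets $(N,M,R)$, the two transcripts can be coupled to coincide with probability at least $1-MNe^{-cA}$. Consequently, if $A\ge C\log(2MN)$, then*
$$\mathsf{ER}_{\rm iter}(N,M,R)\ge c\Psi/4.$$

The proof uses two states $x$ and $y$. Both lead to a state whose value is overestimated, and $x$ also has an action that is truly better. The bias keeps that action from ever being greedy, so $x$ and $y$ have equal values in every table. The tables then cannot reveal whether a transition leads to $x$ or to $y$.

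The bound is attained, up to logarithms, without any post-processing.

**Proposition 1.** *Let $\iota=\log(2DMN)$, $R\ge1$ and $N\ge CH^2\iota^2$, with $C$ a large universal constant. For a suitable intermittent-communication algorithm, the final average satisfies, on every MDP,*
$$\mathbb E\|Q_T-Q^\star\|\le C\iota\,(\gamma^R+M^{-1/2})H^2/\sqrt N.$$

The two bounds match because $R/H\le\log M$ whenever $\gamma^R\ge M^{-1/2}$.

*Remark 1 (Extrapolation and policies).* The two MDPs do not depend on the step sizes, batch size or schedule. By a union bound, the lower bound persists if the server sees up to $e^{cA}/(2MN)$ runs with different parameters. It therefore covers iterate averaging, extrapolation and post-hoc ensembles. It also applies to policies, since at one state the two MDPs have different optimal actions, each with gap at least $c\Psi$.

*Remark 2 (Data at the server).* If the server also has $n_0\ge1$ independent raw samples per pair, its error is still at least of order $\Psi/\sqrt{n_0}$; see Appendix A.3.

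We now turn to agents that solve their local problems exactly.

**Theorem 2.**

*(a) There are universal $c,C>0$ such that, if $S\ge6$ and $A\ge C\log(2M)$, then*
$$\mathsf{ER}_{\rm merge}(N,M)\ge c\min\{H,\sqrt{H^3/N}\}.$$

*(b) Let $S\ge8$ and $n=\lfloor(1-1/A)(S-6)\rfloor$. There is $c=c(S,A,\gamma)>0$ such that, for all $M$,*
$$\liminf_{N\to\infty}\sqrt N\,\mathsf{ER}_{\rm merge}(N,M)\ge c\,M^{-1/n}.$$

By part (a), merging cannot beat the single-agent rate by more than logarithmic factors until $M$ is exponential in $A$. Part (b) limits the speedup for every $M$, even with two actions.

## 4 The Merge-Q Algorithm

Sort the uploaded tables by their greedy policy. A table with greedy policy $\pi$ equals the empirical Q-function of $\pi$, which is asymptotically Gaussian and centered at the true $Q^\pi$. Each group is therefore a truncated sample from a correctly centered Gaussian, and $Q^\star=\max_\pi Q^\pi$. Our rule exploits this by fitting the distribution of the uploads.

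### 4.1 Algorithm description

The agents may round their tables to a grid of mesh $\rho=N^{-3/4}$, so $O(\log(HN))$ bits per entry suffice. Let $Y^1,\dots,Y^M$ be the uploads and $\widehat\mu$ their empirical distribution. Let $\mu_{\mathcal M}$ be the law of $\widehat Q^1$ under $\mathcal M$.

**Test sets.** For $E\subset\mathbb R^D$, write $E^t=E+[-t,t]^D$. Let $\mathcal E$ consist of all sets $E^t$ with $t\ge0$ and $E$ defined by at most $D+1$ non-strict polynomial inequalities of degree at most two.

This family is semialgebraic, so its VC dimension is bounded in terms of $D$ (Stengle and Yukich, 1989). The relative VC inequalities (Boucheron et al., 2005, Theorem 5.1) then give a constant $C_D$ with the following property. For $M\ge2$ independent draws from any law $\mu$, with probability at least $1-1/M$, their empirical law $\mu_M$ satisfies
$$\sup_{E\in\mathcal E}\big|\sqrt{\mu_M(E)}-\sqrt{\mu(E)}\big|\le\epsilon:=C_D\sqrt{\log M/M}.\tag{1}$$

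**The rule.** Set $\Lambda=1+H^2\sqrt{\log(2DM)}$.

1. Call an MDP $\mathcal M'$ *plausible* if $\|Q^\star_{\mathcal M'}-Y^1\|\le\Lambda/\sqrt N$ and, for all $E\in\mathcal E$,
$$\sqrt{\widehat\mu(E)}\le\sqrt{\mu_{\mathcal M'}(E^\rho)}+\epsilon,\qquad\sqrt{\mu_{\mathcal M'}(E)}\le\sqrt{\widehat\mu(E^\rho)}+\epsilon.$$
2. Return the entrywise infimum $\overline Q$ of $Q^\star_{\mathcal M'}$ over plausible MDPs. If there is none, return $Y^1$.

### 4.2 Performance guarantees

**Theorem 3.** *Let $d=S(1-1/A)$. There is $C=C(S,A,\gamma)$ such that, for all $M\ge2$,*
$$\limsup_{N\to\infty}\sqrt N\,\sup_{\mathcal M}\mathbb E\|\overline Q-Q^\star\|\le C\Big(\frac{\log M}{M}\Big)^{1/(d+9)}.$$
*Moreover, for every fixed MDP,*
$$\limsup_{N\to\infty}\sqrt N\,\mathbb E\|\overline Q-Q^\star\|\le C\sqrt{\frac{\log M}{M}}.$$

**The optimal speedup.** In Theorem 2(b) we have $n\ge d-7$. For $d>7$, the optimal speedup therefore lies between $(M/\log M)^{2/(d+9)}$ and $M^{2/(d-7)}$, up to constants.

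**Origin of the dimension.** In the lower bound, a state supplies either one coordinate of noise or $A-1$ noiseless comparisons. Hiding an action behind an $n$-dimensional coincidence uses $n$ of each, hence about $n+n/(A-1)$ states. Theorem 3 shows that no construction is substantially more economical.

**Ties and near-ties.** Exact ties defeat averaging, but Merge-Q has nearly linear speedup on any fixed instance, tied or not. The worst case comes from action gaps that shrink with $N$.

## 5 Conclusion

Overestimation can erase the information needed to correct it. With logarithmically many actions, no function of the Q-learning iterates improves on a well-tuned average by more than logarithmic factors. For exact local solutions, nonlinear merging does help, at a rate governed by $S(1-1/A)$.

Several limitations remain. Theorem 1 assumes zero initialization, exact averaging and predetermined schedules, and it needs more actions than the two used by Salgia and Chi. Theorem 3 is asymptotic in $N$, its constant is not explicit, and we do not give an efficient implementation of Merge-Q. The additive constant in the effective dimension is also open.

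## References

- Azar, Munos and Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91.
- Boucheron, Bousquet and Lugosi (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* 9.
- Brudnyi and Ganzburg (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR-Izvestiya* 7.
- Cheikhi and Russo (2024). On the limited representational power of value functions and its links to statistical (in)efficiency. arXiv:2403.07136.
- Chen, Chi, Fan, Li, Wei and Yan (2026). Statistical foundations of reinforcement learning: a non-asymptotic perspective. arXiv:2610.41903.
- Daskalakis, Gouleakis, Tzamos and Zampetakis (2018). Efficient statistics, in high dimensions, from truncated samples. *FOCS*.
- Klatt, Munk and Zemel (2022). Limit laws for empirical optimal solutions in random linear programs. *Annals of Operations Research* 315.
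- Li, Cai, Chen, Wei and Chi (2024). Is Q-learning minimax optimal? A tight sample complexity analysis. *Operations Research* 72.
- Liu and Ihler (2014). Distributed estimation, information loss and exponential families. *NeurIPS*.
- Liu and Olshevsky (2023). Distributed TD(0) with almost no communication. *IEEE Control Systems Letters* 7.
- Maity and Mitra (2026). Robust federated Q-learning with almost no communication. arXiv:2609.20174.
- Salgia and Chi (2024). The sample-communication complexity trade-off in federated Q-learning. arXiv:2408.16981.
- Stengle and Yukich (1989). Some new Vapnik–Chervonenkis classes. *Annals of Statistics* 17.
- Sun, Jiang, Krishnamurthy, Agarwal and Langford (2019). Model-based RL in contextual decision processes. *COLT*.
- van Hasselt (2010). Double Q-learning. *NeurIPS*.
- Wainwright (2019). Variance-reduced Q-learning is minimax optimal. arXiv:1906.04697.
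- Woo, Joshi and Chi (2023). The blessing of heterogeneity in federated Q-learning. arXiv:2305.10697.
- Yatracos (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics* 13.
- Zhang, Duchi and Wainwright (2013). Communication-efficient algorithms for statistical optimization. *JMLR* 14.
- Zhang, Huo, Chen and Xie (2024). Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. arXiv:2404.06023.
- Zhang and Xie (2026). Steady-state convergence of stochastic approximation. arXiv:2609.14922.

## Appendix A: Proof of Theorem 1

All our lower bounds use the following consequence of the triangle inequality. If two MDPs have optimal Q-functions at distance $\Delta$, and the server's inputs can be coupled to coincide with probability $\beta$, then every estimator has expected error at least $\beta\Delta/2$ on one of them.

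In each construction, $\bot$ is an absorbing state with zero reward. Every unspecified action, including those of unused states, has zero reward and leads to $\bot$. Such actions have value zero and do not affect any maximum.

### A.1 The hard pair of instances

Let $p=1-\lambda$, with $\lambda$ and $r_v\in[0,1]$ chosen below. Besides $\bot$, there are five states.

- At $u$, every action has reward 1. It stays at $u$ with probability $p$ and otherwise leads to $\bot$.
- At $v$, action 1 has reward $r_v$ and stays at $v$.
- At $x$, action 1 leads to $u$ and action 2 leads to $v$.
- At $y$, action 1 leads to $u$.
- At $o$, actions 1 and 2 lead to $x$ and $y$ in $\mathcal M_+$, and to $y$ and $x$ in $\mathcal M_-$.

Rewards at $x,y,o$ are zero. Put $\Delta=V^\star(v)-V^\star(u)=Hr_v-1/(1-\gamma p)$. If $\Delta>0$, then $\|Q^\star_+-Q^\star_-\|=\gamma^2\Delta$.

Couple the two runs by using the same samples at $u$. No action leads to $o$, so all entries outside $o$ agree. Suppose that
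$$V_t^m(u)\ge V_t^m(v)\quad\text{for all }t,m.\tag{2}$$
Then $Q_t^m(y,1)=Q_t^m(x,1)\ge Q_t^m(x,2)$ by induction, so $V_t^m(x)=V_t^m(y)$. The entries at $o$ then agree as well. It remains to establish (2) with $\Delta$ large.

### A.2 Notation and preliminary results

Let $w_{t,k}=\eta_k\prod_{i=k+1}^t(1-\eta_i)$. Unrolling the algorithm gives
$$Q_t^m=\sum_{k=1}^t\frac{w_{t,k}}{|J_k|}\sum_{j\in J_k}\widehat{\mathcal T}_k^jQ_{k-1}^j,\tag{3}$$
where $J_k=\{m\}$ if $\mathcal C\cap[k,t]=\emptyset$, and $J_k=\{1,\dots,M\}$ otherwise.

**Lemma 1.** *Let $1/\lambda\ge2$ be an integer. Let $\xi_i$ be finitely many independent Bernoulli($\lambda$) variables, let $a_i\ge0$, and let $G$ be a set of at most $n$ indices. Put $c_0=1/1296$ and $\theta=c_0\min\{\lambda,\sqrt{\lambda/n}\}$. With probability at least $c_0$,*
$$\sum_ia_i(\lambda-\xi_i)\ge\theta\sum_{i\in G}a_i.$$

We run the argument with two choices of parameters.

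- **Choice I.** Call $(t,k)$ *good* if $t-k+1\le T/H$ and $\mathcal C\cap[k,t]=\emptyset$. Set $K=R+\lceil H\rceil$ and $n=N/H$.
- **Choice II.** Call $(t,k)$ *good* if $t-k+1\le T/H$. Set $K=\lceil H\rceil$ and $n=MN/H$.

In either case, the good terms of (3) involve at most $n$ samples of each state-action pair. Set $\lambda=1/(2K)$ and take $\theta$ from Lemma 1.

### A.3 Main analysis

**Step 1: a deterministic lower envelope.** Define $\underline V_0=0$ and
$$\underline V_t=\sum_{k=1}^tw_{t,k}\Big(1+\gamma\big(p+\theta\,\mathbf 1\{(t,k)\text{ good}\}\big)\underline V_{k-1}\Big).$$

Fix $t,m$ and an action $a$. Index by $i$ the samples of $(u,a)$ used by the operators in (3), and let $\xi_i$ indicate a transition to $\bot$. Give a sample from step $k$ the deterministic coefficient $a_i=\gamma w_{t,k}\underline V_{k-1}/(B|J_k|)$. Let $G$ be the set of samples from good terms.

The events of Lemma 1 are independent across actions. With probability at least $1-MTe^{-c_0A}$, every $(t,m)$ therefore has an action for which the event holds. Work on this event, and assume inductively that $V_k^j(u)\ge\underline V_k$ for all $k<t$ and all $j$. For the action just found,
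$$Q_t^m(u,a)\ge\sum_kw_{t,k}+\sum_ia_i\big(p+(\lambda-\xi_i)\big)\ge\underline V_t.$$
Hence $V_t^m(u)\ge\underline V_t$ for all $t,m$.

**Step 2: comparison with the absorbing state.** Consider a chain started at $t$. From $t'$, it jumps to $k-1$ with probability $w_{t',k}$ and stops with the remaining probability. Call the jump good if $(t',k)$ is good, and let $L$ be the number of jumps. Unrolling the recursions gives
$$\underline V_t=\mathbb E\sum_{i=0}^{L-1}\gamma^i\prod_{j=1}^i\big(p+\theta\,\mathbf 1\{\text{jump }j\text{ good}\}\big),\qquad V_t^m(v)=r_v\,\mathbb E\sum_{i=0}^{L-1}\gamma^i.$$

The intervals $[k,t']$ of successive jumps are disjoint. Fewer than $H$ of them have length above $T/H$, and at most $R$ meet $\mathcal C$. So at most $K$ jumps are not good, and the product above is at least
$$b_i=p^{\min(i,K)}(p+\theta)^{(i-K)_+}.$$

Choose $r_v=(1-\gamma)\sum_{i\ge0}\gamma^ib_i\le1$. Since $b_i$ is nonincreasing, $\sum_{i<L}\gamma^ib_i\ge r_v\sum_{i<L}\gamma^i$ for every $L$. Thus $\underline V_t\ge V_t^m(v)$, which proves (2).

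**Step 3: the separation.** We have $p^K\ge1/2$ and $1-\gamma p\le3/(2H)$. Therefore
$$\Delta=(\gamma p)^K\Big(\frac1{1-\gamma(p+\theta)}-\frac1{1-\gamma p}\Big)\ge\frac29\gamma^{K+1}H^2\theta.$$
Also $\gamma^{\lceil H\rceil+1}\ge1/16$. Under Choice I,
$$\theta\ge c\,(1+R/H)^{-1}\min\{1/H,\,1/\sqrt N\}.$$
Under Choice II, $\theta\ge c\min\{1/H,1/\sqrt{MN}\}$. The better choice gives $\gamma^2\Delta\ge c\Psi$. ∎

For Remark 2, keep only action 1 at $o$. Let it lead to $x$ with probability $1/2\pm\zeta$ and otherwise to $y$, where $\zeta=1/(20\sqrt{n_0})$. The transcripts still coincide under (2), and the optimal Q-functions differ by $2\zeta\gamma^2\Delta$. By Pinsker's inequality, the server's raw samples can be coupled to coincide with probability at least $3/4$.

### A.4 Proof of Lemma 1

Pad the coefficients with zeros if necessary, and call the $1/\lambda$ largest ones the head. Let $\alpha$ be their mean; we may assume $\alpha>0$. With probability $(1-\lambda)^{1/\lambda}\ge1/4$, all head variables vanish and the head contributes $\alpha$.

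The remaining sum $Y$ is independent of the head and has mean zero. Let $\beta^2$ be its variance. Its coefficients are at most $\alpha$, so $\mathbb EY^4\le3\beta^4+\alpha^2\beta^2$.

If $\beta\le\alpha/4$, Chebyshev's inequality gives $Y\ge-\alpha/2$ with probability at least $3/4$. Otherwise $\mathbb EY^4\le19\beta^4$, and Hölder's inequality gives $\mathbb EY_+=\frac12\mathbb E|Y|\ge\beta/9$. The Paley–Zygmund inequality then gives $\Pr(Y\ge\beta/18)\ge1/324$.

In both cases the full sum is at least $(\alpha+\beta)/18$ with probability at least $c_0$. Finally, Cauchy–Schwarz gives $\sum_{i\in G}a_i\le\alpha/\lambda+\beta\sqrt{2n/\lambda}$. ∎

### A.5 Proof of Proposition 1

Take $\eta_t=1$. Run $T_0=\lceil H\iota\rceil$ local steps followed by $R'=\min(R,T_0)$ averaged steps, with $B=\lfloor N/(T_0+R')\rfloor$. For $k\in\{B,MB\}$, set
$$\alpha_k=C_1\sqrt{\iota/(kH)},\qquad U_k^\pm=Q^\star\pm\alpha_k\big(4H^2-(Q^\star)^2\big).$$

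The assumption on $N$ ensures $\alpha_k\le1/(2H)$. The maps $q\mapsto q\mp\alpha_kq^2$ are then nondecreasing and 2-Lipschitz on $[0,H]$, so they commute with the maximum over actions. Since $(Q^\star)^2-\gamma(PV^\star)^2\le2H$, we obtain
$$\pm(U_k^\pm-\mathcal TU_k^\pm)\ge\alpha_k\big(2H+\gamma\operatorname{Var}_P(V^\star)\big).$$

For an empirical operator with $k$ samples, Bernstein's inequality bounds each entry of $|\widehat{\mathcal T}U_k^\pm-\mathcal TU_k^\pm|$ by a constant times
$$\sqrt{\operatorname{Var}_P(V^\star)\,\iota/k}+H\iota/k,$$
except with probability $e^{-2\iota}$. Take $C_1$ large. With probability at least $1-e^{-\iota}$, every step then satisfies $\widehat{\mathcal T}U_k^+\le U_k^+$ and $\widehat{\mathcal T}U_k^-\ge U_k^-$. Here $k=B$ for local steps, and $k=MB$ for the pooled operator of an averaged step.

By monotonicity, if all tables lie in $[U_k^--e,U_k^++e]$ before such a step, they lie in $[U_k^--\gamma e,U_k^++\gamma e]$ after it. Hence
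$$\|Q_T-Q^\star\|\le4H^2\alpha_{MB}+\gamma^{R'}\big(4H^2\alpha_B+\gamma^{T_0}H\big).$$
The claim follows from $\alpha_B\lesssim\iota/\sqrt N$ and $\gamma^{T_0}\le e^{-\iota}$. The failure event contributes at most $He^{-\iota}$. ∎

## Appendix B: Proof of Theorem 2

**Part (a).** Use the pair from Appendix A.1 with
$$\lambda=\frac1{2\lceil H\rceil},\qquad\theta=c_0\min\{\lambda,\sqrt{\lambda/N}\},\qquad Hr_v=\frac1{1-\gamma(p+\theta)}.$$
Apply Lemma 1 with equal coefficients. With probability at least $1-Me^{-c_0A}\ge1/2$, every agent has an action at $u$ whose empirical staying probability is at least $p+\theta$. Then $\widehat V^m(u)\ge\widehat V^m(v)$ for all $m$, and the uploads coincide under the two MDPs. Since $\Delta\ge\frac49\gamma H^2\theta$, the bound follows.

**Part (b).** Let $k=\lceil n/(A-1)\rceil$ and $\delta>0$. Use the following states.

- $\top$, $e$ and $\bot$ are absorbing under action 1, with rewards $1$, $1/2$ and $0$.
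- Each of $u_0,\dots,u_n$ has an action leading to $\top$ or $\bot$ with equal probability.
- The states $l_1,\dots,l_k$ form a path, with one action leading from $l_j$ to $l_{j+1}$ for $j<k$. This leaves $k(A-1)+1\ge n+1$ actions. For each $i$, one of them, located at $l_{j_i}$, leads to $u_i$.
- At $x$ and $y$, action 1 leads to $l_1$.

The actions in the last three items have reward $1/2$. We add two more actions.

- Action 2 at $x$ has reward $1/2+\delta/\sqrt N$. It leads to $u_i$ with probability $\gamma^{j_i}/(n+1)$, and to $e$ otherwise.
- Action 2 at $\top$ has reward zero. It leads to $x$ in $\mathcal M_+$ and to $y$ in $\mathcal M_-$.

This uses $6+n+k\le S$ states. Action 2 at $\top$ is never greedy, and its optimal Q-value differs by $\gamma\delta/\sqrt N$ between the two MDPs. With common samples elsewhere, an agent's two uploads coincide whenever $\widehat Q(x,2)\le\widehat Q(x,1)$.

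As $N\to\infty$, the variables $\sqrt N\gamma^{j_i+1}(\widehat V(u_i)-H/2)$ converge jointly to independent, nondegenerate, centered Gaussians $G_i$. The empirical row of $(x,2)$ converges to the true row. Thus
$$\sqrt N\big(\widehat Q(x,2)-\widehat Q(x,1)\big)\Rightarrow\delta+\frac1{n+1}\sum_iG_i-\max_iG_i.$$
The limit is nonnegative only if $|G_i-G_0|\le(n+1)\delta$ for every $i$. This has probability at most $(C\delta)^n$, with $C=C(S,A,\gamma)$.

Take $\delta=(4M)^{-1/n}/C$. For all large $N$, the $M$ uploads coincide with probability at least $1/2$. The error is then at least $\gamma\delta/(4\sqrt N)$. ∎

## Appendix C: Analysis of Merge-Q

In this appendix, constants depend only on $S,A,\gamma$. Set $\delta=\epsilon^{2/(d+9)}$.

### C.1 Reduction to a comparison of two MDPs

Contraction gives $\|\widehat Q^1-Q^\star\|\le H\|(\widehat P-P)V^\star\|$. By Hoeffding's inequality, $\|Y^1-Q^\star\|\le\Lambda/\sqrt N$ with probability at least $1-1/M$, and $N\,\mathbb E\|Y^1-Q^\star\|^2\le C$. Together with (1), this shows that the true MDP is plausible with probability at least $1-2/M$.

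The output is always within $\Lambda/\sqrt N$ of $Y^1$. By Cauchy–Schwarz, the failure event contributes at most $C\sqrt{\log M/(MN)}$ to the error. The same observation settles bounded $M$, so we may assume that $\epsilon$ is below any fixed constant.

When the true MDP is plausible, $\overline Q\le Q^\star$. Theorem 3 therefore follows from the next lemma.

**Lemma 2.** *Let $N\to\infty$ along any sequence, and let $\mathcal M_N,\mathcal M_N'$ be plausible for the same uploads. Every limit point $h$ of the bounded sequence $\sqrt N(Q^\star_{\mathcal M'_N}-Q^\star_{\mathcal M_N})$ satisfies $h\ge-C\delta$ entrywise. If $\mathcal M_N$ does not depend on $N$, then $h\ge-C\epsilon$.*

We use two standard geometric facts. By John's theorem, a convex subset of a box with relative volume bounded below contains a translate of that box scaled by a constant. The Remez inequality (Brudnyi and Ganzburg, 1973) states that, for a convex body $G\subset\mathbb R^D$, a subset $E$ of positive volume, and a polynomial $f$ of degree at most two,
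$$\sup_G|f|\le\Big(\frac{4D\operatorname{vol}G}{\operatorname{vol}E}\Big)^2\sup_E|f|.\tag{4}$$

We also need the following lemma, proved in Appendix C.4.

**Lemma 3.** *There is $c_D\in(0,1)$ with the following property. Let $G\subset\mathbb R^D$ be a bounded intersection of at most $3D$ closed half-spaces $\mathsf H_j$, with nonempty interior. Let $F$ be a polynomial of degree at most two. There is an index set $J$ with $\operatorname{vol}\bigcap_{j\in J}\mathsf H_j\le2\operatorname{vol}G$ such that, for all but at most two $j\in J$, some $z_j\in G\cap\partial\mathsf H_j$ satisfies*
$$|F(z_j)|\ge c_D\sup_G|F|,\qquad\big(z_j+c_D(G-G)\big)\cap\partial\mathsf H_j\subset G.\tag{5}$$

### C.2 The limit laws

Pass to a subsequence converging to the limit point $h$, along which the following quantities of $\mathcal M_N$ also converge:
$$P_N\to P,\qquad\gamma\sqrt{\operatorname{Var}_{P_N}(V_N^\star)}\to\sigma\in[0,H]^D,$$
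$$g_N(s,a):=\sqrt N\big(V_N^\star(s)-Q_N^\star(s,a)\big)\to g(s,a)\in[0,\infty].$$
Do the same for $\mathcal M'_N$, marking its limits with primes. Note that $\min_ag(s,a)=0$ for every $s$.

Write $\mathsf m_g(x)(s)=\max_a\{x(s,a)-g(s,a)\}$. The scaled error $X_N=\sqrt N(\widehat Q-Q_N^\star)$ satisfies
$$X_N=\gamma\sqrt N(\widehat P-P_N)V_N^\star+\gamma\widehat P\,\mathsf m_{g_N}(X_N).$$
The solution of this contraction equation is continuous in the noise term, the transition matrix and the gaps. The central limit theorem for bounded triangular arrays gives $X_N\Rightarrow X(Z)$, where $Z$ is standard Gaussian in $\mathbb R^D$ and $X(z)$ solves
$$x=\sigma\circ z+\gamma P\,\mathsf m_g(x).\tag{6}$$
Here $\circ$ is the entrywise product. Let $\mu$ be the law of $X(Z)$. With the same centering, the limit law under $\mathcal M_N'$ is that of $h+X'(Z)$; call it $\mu'$.

Plausibility gives $\sqrt{\mu_{\mathcal M_N}(E)}\le\sqrt{\mu_{\mathcal M_N'}(E^{2\rho})}+2\epsilon$. The class $\mathcal E$ is closed under translation, dilation and enlargement, and $\rho\sqrt N\to0$. Applying the portmanteau theorem to $E^t$ yields $\sqrt{\mu(E)}\le\sqrt{\mu'(E^{2t})}+2\epsilon$ for all $t>0$. Letting $t\to0$ and using symmetry,
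$$\big|\sqrt{\mu(E)}-\sqrt{\mu'(E)}\big|\le2\epsilon\qquad\text{for all }E\in\mathcal E.\tag{7}$$

From now on, consider only policies $\pi$ for which $g_\pi(s):=g(s,\pi(s))$ is finite at every state. Let $K_\pi$ be the set of $x$ for which $\pi$ is greedy with respect to $x-g$. Put
$$W_\pi=(I-\gamma P^\pi)^{-1},\qquad q_\pi=-\gamma W_\pi Pg_\pi,\qquad X_\pi(z)=q_\pi+W_\pi(\sigma\circ z).$$
By uniqueness in (6), $X(z)\in K_\pi$ if and only if $X_\pi(z)\in K_\pi$, and then the two are equal. So $\mu$ agrees on $K_\pi$ with the Gaussian law $\nu_\pi$ of $X_\pi(Z)$.

Call $\Omega_\pi=\{z:X(z)\in K_\pi\}$ the *cell* of $\pi$. It is the polyhedron defined by
$$\ell_{s,b}(z):=(X_\pi(z)-g)(s,\pi(s))-(X_\pi(z)-g)(s,b)\ge0,\qquad b\ne\pi(s).$$
For a nonempty cell, we discard the constraints that are constant or have $g(s,b)=\infty$. If the pair $i$ is not selected by $\pi$, then $W_\pi e_i=e_i$. Hence lowering an unselected coordinate of $z$ never leaves $\Omega_\pi$.

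Since $g'(s,a)=g(s,a)-h(s,a)+\mathsf m_g(h)(s)$, the second law has the same regions $K_\pi$. On $K_\pi$, it agrees with the law $\nu'_\pi$ of $q'_\pi+W'_\pi(\sigma'\circ Z)$, where
$$q'_\pi=h-\gamma W'_\pi P'g'_\pi\le h.$$

We compare the two laws through a single function. Let $\varrho(x)=x-h-\gamma P'\mathsf m_{g'}(x-h)$. Let $\bar\sigma_i=\sigma_i'$ if $\sigma_i'>0$, and $\bar\sigma_i=1$ otherwise. With $\mathcal I=\{i:\sigma_i>0\}$, define
$$F(z)=\sum_i\varrho_i(X(z))^2/\bar\sigma_i^2-\|z_{\mathcal I}\|_2^2.$$
On $\Omega_\pi$ we have $\varrho(X(z))=(I-\gamma P'^\pi)(X_\pi(z)-q_\pi')$. So $F$ agrees there with a quadratic polynomial $F_\pi$, and $F_\pi(0)\ge H^{-4}\|q_\pi-q_\pi'\|^2$. Consequently,
$$h\ge q_\pi-H^2\sqrt{F_\pi(0)}.\tag{8}$$

### C.3 Proof of Lemma 2

We show that $F$ is small on cells that are large enough, and then transfer this bound to the cell of a nearly optimal policy.

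**Step 1: what one cell reveals.** Let $G\subset\Omega_\pi\cap[-L,L]^D$ be convex, with $L$ a constant and $\operatorname{vol}G\ge C\epsilon^2$ for a large $C$. Then $\nu_\pi(K_\pi)>16\epsilon^2$.

Let $\mathcal L,\mathcal L'$ be the affine supports of $\nu_\pi,\nu'_\pi$. By (7), $\nu_\pi'(K_\pi\cap\mathcal L)>4\epsilon^2$, and hence $\nu_\pi(K_\pi\cap\mathcal L')>0$. A Gaussian that charges an affine subspace is supported in it, so $\mathcal L=\mathcal L'$.

The standardized coordinates of the two Gaussians are therefore related by an invertible affine map $z_{\mathcal I}\mapsto Uz_{\mathcal I}+u$. This gives
$$F_\pi(z)=\|Uz_{\mathcal I}+u\|_2^2-\|z_{\mathcal I}\|_2^2,\qquad f:=\log\frac{d\nu'_\pi}{d\nu_\pi}=-\frac{F_\pi}2+\log|\det U|.$$

For $0<t\le1$, apply (7) to the sets $K_\pi\cap\mathcal L\cap\{\pm f\ge t\}$, which belong to $\mathcal E$. On each of them, the square roots of the two masses differ by a factor of at least $e^{t/2}$. Each therefore has $\nu_\pi$-mass at most $36\epsilon^2/t^2$.

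The Gaussian density is bounded below on $[-L,L]^D$. So $|f|\le C\epsilon/\sqrt{\operatorname{vol}G}$ on at least half of $G$, and (4) gives
$$\sup_G|f|\le C\epsilon/\sqrt{\operatorname{vol}G}.\tag{9}$$

This already settles the case of a fixed MDP. There $g\in\{0,\infty\}^D$, so every $q_\pi$ is zero. Some cell occupies a fraction at least $A^{-S}$ of $[-1,1]^D$. For this cell, (9) and (4) bound all coefficients of $f$ by $C\epsilon$. Hence $U^\top U=I+O(\epsilon)$ and $U^\top u=O(\epsilon)$. Thus $F_\pi(0)=\|u\|_2^2\le C\epsilon^2$, and (8) gives $h\ge-C\epsilon$.

**Step 2: a nearly optimal starting policy.** For the general case, put
$$\tau_i=\max(\sigma_i,\delta),\qquad\omega_i=\delta/\tau_i,\qquad\mathcal Z=\prod_i[-\omega_i,\omega_i].$$
Note that $\delta/H\le\omega_i\le1$.

Some cell $\Omega_{\pi_0}$ occupies a fraction at least $A^{-S}$ of $\mathcal Z$. On $\mathcal Z$ we have $\|\sigma\circ z\|\le\delta$, so (6) gives $\|X(z)\|\le H\delta$. It follows that $\|q_{\pi_0}\|\le2H\delta$. By (8), it suffices to prove
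$$F_0:=F_{\pi_0}(0)\le C\delta^2.$$

Call $\pi$ a *$(\kappa,L)$-witness*, for $\kappa\in(0,1]$, if $\Omega_\pi\cap[-L,L]^D$ contains both a translate of $\kappa\mathcal Z$ and a point where $|F|\ge\kappa F_0$. By John's theorem and (4), $\pi_0$ is a $(c,1)$-witness.

**Step 3: switching to less noisy actions.** Let $\pi$ be a $(\kappa,L)$-witness. Apply Lemma 3 to $F_\pi$ on
$$G=\Omega_\pi\cap[-L-2,L+2]^D.$$
Call the constraint $\ell_{s,b}\ge0$ *descending* if $\tau_{s,b}<\tau_{s,\pi(s)}$.

Suppose that some descending constraint in $J$ has a point $z^\dagger$ satisfying (5). Let $\pi'$ be $\pi$ with its action at $s$ changed to $b$. We claim that $\pi'$ is a $(c\kappa,L+5)$-witness.

Let $i=(s,\pi(s))$. Since $\tau_i>\tau_{s,b}\ge\delta$, we have $\sigma_i\omega_i=\delta$. The entries of $W_\pi$ are expected discounted visit counts, so $(W_\pi)_{ii}\ge1$ and $(W_\pi)_{ji}\le\gamma(W_\pi)_{ii}$ for $j\ne i$. The slope of $\ell_{s,b}$ in $z_i$ is therefore at least $\sigma_i/H$.

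Put $\kappa_1=c_D\kappa$ and $\kappa_2=\kappa_1/(2H^2)$. Take $\zeta\in\kappa_2\mathcal Z$ with $\zeta_i=0$. The rows of $W_\pi$ sum to $H$, so
$$|\ell_{s,b}(z^\dagger+\zeta)|\le2H\kappa_2\delta.$$
Changing coordinate $i$ by at most $\kappa_1\omega_i$ restores $\ell_{s,b}=0$. The resulting point lies in $z^\dagger+\kappa_1\mathcal Z$, and hence in $G$ by (5). The two actions tie there, so the point also lies in $\Omega_{\pi'}$.

The pair $i$ is not selected by $\pi'$, so we may lower its coordinate freely. Thus $\Omega_{\pi'}$ contains $z^\dagger+\zeta-te_i$ for all such $\zeta$ and all $t\ge\kappa_1\omega_i$. These points include a translate of $\kappa_2\mathcal Z$ inside $[-L-5,L+5]^D$. Also $z^\dagger\in\Omega_{\pi'}$ and $|F(z^\dagger)|\ge c_D\kappa F_0$. This proves the claim.

Each switch strictly lowers one of the numbers $\tau_{s,\pi(s)}$, so at most $D$ switches occur. We end with a witness $\pi$, with constant $\kappa$ and $L$, whose set $J$ contains at most two descending constraints.

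**Step 4: the final cell is large.** Write $\Pi=\prod_s\tau_{s,\pi(s)}$, and let $z_0+\kappa\mathcal Z$ be the translate in the definition of a witness. We bound $\operatorname{vol}G$ in two ways.

First, each unselected coordinate can be lowered by up to one without leaving $G$. Hence
$$\operatorname{vol}G\ge c\prod_s\omega_{s,\pi(s)}=c\,\delta^S/\Pi.\tag{10}$$

Second, let $z_1$ be $z_0$ with every unselected coordinate lowered by one. Then $z_1+\kappa\mathcal Z\subset\Omega_\pi$ and $\ell_{s,b}(z_1)\ge\sigma_{s,b}$. The gradients of the constraints are bounded, so $z_1$ is at distance at least $c\tau_{s,b}$ from the hyperplane $\ell_{s,b}=0$. Thus $\bigcap_{j\in J}\mathsf H_j$ contains the intersection of $z_1+[-1,1]^D$ with slabs centered at $z_1$, of half-width $c\tau_{s,b}$, one for each constraint $(s,b)$ in $J$.

This intersection has volume at least $c\prod_{(s,b)\in J}\tau_{s,b}$. To see this, slice $[0,1]^D$ in each normal direction with spacing $c\tau_{s,b}$. There are at most $C/\prod\tau_{s,b}$ pieces. Translate the largest piece so that it contains $z_1$; it then lies in the intersection.

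All but two of these constraints satisfy $\tau_{s,b}\ge\tau_{s,\pi(s)}$, and each state contributes at most $A-1$ of them. Since $\delta\le\tau_i\le H$, Lemma 3 gives
$$\operatorname{vol}G\ge c\,\delta^2\,\Pi^{A-1}.\tag{11}$$

Raise (10) to the power $1-1/A$, raise (11) to the power $1/A$, and multiply. The factor $\Pi$ cancels:
$$\operatorname{vol}G\ge c\,\delta^{d+2/A}\ge c\,\delta^{d+1}.$$

**Step 5: conclusion.** Since $\epsilon^2=\delta^{d+9}$ and $\delta$ is small, Step 1 applies, and (9) gives $\sup_G|f|\le C\delta^4$. The set $G$ contains a cube of side $c\delta$. The Hessian $I-U^\top U$ of $f$ is therefore $O(\delta^2)$, and so $\log|\det U|=O(\delta^2)$. It follows that
$$\kappa F_0\le\sup_G|F_\pi|\le C\delta^2.$$
This proves Lemma 2, and with it Theorem 3. ∎

### C.4 Proof of Lemma 3

If $F=0$, replace it by the constant 1. Suppose that the lemma fails, and take counterexamples $(G_k,F_k)$ for $c_D=1/k$.

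The statement is affinely invariant. By John's theorem, we may assume that each $G_k$ lies between the centered Euclidean balls of radii 1 and $D$. Normalize $\sup_{G_k}|F_k|=1$. Pass to a subsequence along which the number of half-spaces is constant, their unit normals converge, their offsets converge in $[1,\infty]$, and the polynomials converge. Then $G_k$ converges to a full-dimensional polytope $G$, and $F_k\to F\not\equiv0$.

Fix a facet of $G$ and a closed $(D-1)$-dimensional ball in its relative interior. For large $k$, the radial projection of this ball onto $\partial G_k$ is covered by faces whose hyperplanes converge to the hyperplane of that facet. One of these faces has $(D-1)$-volume bounded below. Being convex and of bounded diameter, it contains a $(D-1)$-dimensional ball of radius bounded below. Along a further subsequence, its index is constant and these balls converge.

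Let $J$ contain one such index for each facet of $G$. The intersection of the corresponding half-spaces converges to $G$, so the volume condition holds for large $k$.

A nonzero polynomial of degree at most two vanishes identically on at most two hyperplanes. For every other facet, choose a point in the relative interior of the limiting ball at which $F\ne0$. Nearby points on the corresponding faces of $G_k$ then satisfy (5) with a constant independent of $k$. This contradicts the choice of the counterexamples. ∎
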